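# Flow Burst Dispersion Over a Long Artery of Traffic Lights With Unrelated Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a flow burst spreads as it crosses $N$ fixed-time traffic lights on a one-way artery. Traffic is a fluid served by point queues with a common constant departure rate. The lights have independent, identically distributed timings, bounded above and away from zero, and uniform phases. When the cycle length has a density, we prove that a burst of fixed volume $M$ stretches to a duration asymptotic to $3(p\sigma^2MN^2/4)^{1/3}$, where $p$ and $\sigma^2$ are explicit moments of a single light. Under steady demand $\lambda$, the mean wait per intersection of a long artery exceeds that of a lone vehicle by $(1+o(1))\sigma\sqrt{p\lambda}$ as $\lambda\to0$. If the lights share one cycle length, the mean duration is only $O(\sqrt N)$ and the excess wait only $O(\lambda)$, even with random offsets.

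## I. Introduction

In the Traffic Light Control (TLC) problem for an artery, each intersection receives its traffic in bursts shaped by the intersections upstream. Chen and Cassandras [1], [2] trace the head and tail of each *flow burst* to the next queue and use these events to tune the lights by Infinitesimal Perturbation Analysis. Their lights need not share a cycle: the tuned cycles in the first row of [1, Table II] are 53.54, 40.61 and 45.64 seconds. Since the method is intended for long arteries, it is natural to ask how far apart the head and tail of a burst are after $N$ lights with unrelated cycles, and what this costs in waiting time. There are three obstacles: $(i)$ a RED phase can both cut a burst and merge earlier fragments, $(ii)$ a periodic light has no decay of correlations in time, and $(iii)$ unrelated cycles leave no periodic steady state to compute.

Delay at an isolated light is described by Webster's formula [3]. Fluid traffic on a one-way street is treated in [4] for a common cycle and its submultiples. The network analyses in [5], [6] also rely on a common period. Platoon dispersion has been studied as an effect of vehicle motion within a link [7], [8]. Here all vehicles travel at the same speed, so the lights alone cause the dispersion.

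The closest mathematical results concern Bernoulli-exponential first passage percolation, introduced in [9]. Barraquand and Rychnovsky [10] showed that its percolation cluster, a model of a river delta, has width of order $n^{2/3}$. Vető [11] analyzed its diffusive scaling limit, in which the constant $3\cdot2^{-2/3}$ of our Theorem 1 also appears. These works use exact Fredholm determinant formulas and obtain fluctuation laws, which we do not. They do not apply to periodic lights, for which we know of no such formulas. Martin [12] proved a universal square-root law for directed percolation near a coordinate axis, which is a different regime.

The first contribution of this paper is the $N^{2/3}$ dispersion law, with its exact constant, for independent lights with bounded timings and any cycle length density. The second is the square-root law for waiting time in light traffic. We also show that both laws fail under a common cycle. The main tool is a potential function whose drift can be computed uniformly over all configurations of a small burst. Computing a growth rate through an auxiliary stationary process is a method from exactly solvable models [13], [14], and stationary versions of the model in [9] are described in [15]. Our proofs use no results about those models.

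Section II gives the model and the theorems. Section III analyzes small bursts and the potential. Section IV extends the analysis to long arteries, and Section V concludes.

## II. Problem Formulation

We consider the artery direction of a line of intersections $n=1,2,\ldots$. As in [1], traffic is a fluid, with no turns and no blocking. All queues have the same constant unconstrained departure rate, as in the experiments of [1]. We measure volume in seconds of discharge, so this rate is $1$. Unlike [1], we neglect the physical length of a queue. Transit delays are then constants, which we remove by shifting the clock at each intersection.

**Traffic Lights.** Light $n$ alternates a GREEN phase of length $\theta_n^0$ and a RED phase of length $r_n=\theta_n^1$. Its cycle length is $C_n=\theta_n^0+\theta_n^1$. Each phase includes its starting instant.

*Assumption 1.* The lights are independent. The pairs $(\theta_n^0,\theta_n^1)$ have a common law on $[\theta_-,\theta_+]^2$, where $0<\theta_-\le\theta_+<\infty$. Given its pair, each light is at a uniformly distributed point of its cycle at time $0$.

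*Assumption 2.* The cycle length $C_n$ has a density.

Under Assumption 2 the frequencies $1/C_n$ are almost surely rationally independent. By Weyl's theorem, the phases seen at a uniformly chosen time in a long horizon are then asymptotically independent and uniform, whatever the offsets and road lengths. This motivates the last part of Assumption 1.

Let $w_n(t)$ be the remaining RED time of light $n$ at time $t$, which is zero during GREEN. Dropping the index for a generic light, set
$$
p=E\Big[\frac rC\Big],\qquad \bar w=E\Big[\frac{r^2}{2C}\Big],\qquad 
\sigma^2=E\Big[\frac{r^3}{3C}-\frac{r^4}{4C^2}\Big].
$$
A lone vehicle stops with probability $p$ and waits $\bar w$ on average. The number $\sigma^2>0$ is the mean conditional variance of its wait given $(r,C)$.

### A. Flow Burst Modeling

Label each vehicle by the volume $a$ ahead of it. A *profile* on $[0,M]$ is a right-continuous function $T$ such that $T(a)-a$ is nondecreasing. It gives the passage times of a flow whose rate is at most $1$.

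Let $S_n(t,s)$ be the GREEN time of light $n$ in $[t,s]$, and let
$$\rho_n(t,c)=\inf\{s\ge t:S_n(t,s)>c\}.$$
First-in first-out service maps an arrival profile $T_{n-1}$ to the departure profile
$$
T_n(b)=\max_{0\le a\le b}\rho_n\big(T_{n-1}(a),\,b-a\big).\tag{1}
$$
A *burst* is the initial profile $T_0(a)=a$. After $N$ lights, a burst of volume $M$ has duration $T_N(M)-T_N(0)$.

Let $R_{k,n}(t,M)$ be the maximum of
$$\rho_n(\cdots\rho_{k+1}(t,c_{k+1})\cdots,c_n)$$
over nonnegative $c_{k+1},\ldots,c_n$ with sum $M$. It is nondecreasing in $t$ and $M$. Unrolling (1) and using $\rho_1(a,b-a)\le\rho_1(0,b)$ gives $T_n(M)=R_{0,n}(0,M)$ for a burst. Moreover, for $0<k<n$,
$$
R_{0,n}(t,M)=\max_{0\le c\le M}R_{k,n}\big(R_{0,k}(t,c),M-c\big).\tag{2}
$$
The law of each light is invariant under time shifts. Hence, if $\tau$ depends only on the first $k$ lights, then $R_{k,n}(\tau,M)-\tau$ is independent of them and distributed as $T_{n-k}(M)$.

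For a burst, put
$$Y_n(M)=T_n(M)-n\bar w,\qquad u_n(M)=EY_n(M).$$
The head $Y_n(0)$ is a centered random walk with bounded steps, so $u_n(M)$ is the mean duration. By (2),
$$
u_{n+n'}(M+M')\ge u_n(M)+u_{n'}(M').\tag{3}
$$

### B. Dispersion and Waiting Time

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $N\to\infty$ and $M=M_N$ satisfies $M\sqrt N\to\infty$ and $M/N\to0$, then*
$$
\frac{T_N(M)-T_N(0)}{3\,(p\sigma^2MN^2/4)^{1/3}}\longrightarrow1\quad\text{in }L^1 .
$$
*For fixed $M>0$ the convergence also holds almost surely.*

Applying the theorem to each initial portion of the burst gives its limiting shape. When a fraction $s$ of its duration has elapsed, a fraction $s^3$ of its volume has passed.

Next, let $I(s,t)$ be the volume entering the artery during $(s,t]$. We call $I$ a *steady demand of rate* $\lambda$ if it is independent of the lights, has stationary increments with mean $\lambda(t-s)$, and satisfies
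$$E\sup_{s\le0}\big[I(s,0)-\lambda'|s|\big]<\infty\quad\text{for every }\lambda'>\lambda.$$
Constant and Poisson demands are examples. Iterating the reflection formula for one queue gives the steady-state content of the first $N$ queues:
$$
X_N=\sup_{s_1\le\cdots\le s_{N+1}=0}\Big[I(s_1,0)-\sum_{n=1}^NS_n(s_n,s_{n+1})\Big].\tag{4}
$$
Thus $EX_N$ is the steady-state artery cost of [1] with unit weights. By Little's law, $EX_N/(\lambda N)$ is the mean wait per intersection.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are $\lambda_0>0$ and a function $\gamma$, depending only on the law of the lights, such that $EX_N/(\lambda N)\to\gamma(\lambda)$ for every steady demand of rate $\lambda\in(0,\lambda_0)$. As $\lambda\to0$,*
$$
\gamma(\lambda)=\bar w+(1+o(1))\,\sigma\sqrt{p\lambda}.
$$

For comparison, the mean wait at the first light under small constant demand is $\bar w/(1-\lambda)=\bar w+O(\lambda)$. A common cycle preserves this order along the whole artery.

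**Theorem 3.** *Let Assumption 1 hold with $C_n$ equal to a constant $C$. For constant demand with $0<\lambda C<\theta_-$ and every $N$,*
$$\bar w\le \frac{EX_N}{\lambda N}\le\bar w+C\lambda .$$
*Moreover, $u_N(M)\le2\sqrt{CMN}$ whenever $0<CM<\theta_-^2N$.*

Both assumptions are in force until Section IV-E. The letter $K$ denotes constants depending only on the law of a light. Subscripts on $K$ or $O(\cdot)$ show further dependence. All estimates are uniform over profiles.

## III. Perturbation Analysis of Small Bursts

### A. Single-Intersection Delays

Let $\phi(z)=E[(r-z)^+/C]$ for $z\ge0$. This function is Lipschitz, equals $p$ at $0$, and vanishes beyond $\theta_+$.

**Lemma 1.** *Let $\Delta(b)$ be the delay of vehicle $b$ when a deterministic profile $T$ on $[0,M]$ crosses one light. Then*
$$
w(T(b))\le\Delta(b)\le w(T(b))+Kb.\tag{5}
$$
*If $M<\theta_-$, then (5) holds with $K=1$, and*
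$$
E\Delta(b)=\bar w+\int_0^b\phi\big(T(b)-T(a)\big)\,da+O(M^2).\tag{6}
$$

*Proof.* Taking $a=b$ in (1) gives the lower bound. Discharging a volume $c$ meets at most $1+c/\theta_-$ RED phases. Since $T(a)+b-a\le T(b)$, we get $\Delta(b)\le\theta_+(1+b/\theta_-)$. This proves (5) for $b\ge\theta_-$.

Let $b<\theta_-$ and ignore the vehicles behind $b$. The queue empties during each GREEN phase. It then stays empty until RED, because the arrival rate is at most $1$. Let $s$ be the time from the latest start of RED to $T(b)$, and let $Q(s)\le b$ be the measure of $\{a<b:T(b)-T(a)\le s\}$. Then
$$
\Delta(b)=\big(r-s+Q(s)\big)^+,\qquad w(T(b))=(r-s)^+ .\tag{7}
$$
This proves (5) with $K=1$.

Given $(r,C)$, the variable $s$ is uniform on $[0,C)$. The integral of $\Delta(b)$ over $s\le r$ equals
$$\frac{r^2}{2}+\int_0^b\big(r-T(b)+T(a)\big)^+da,$$
and the integral over $s>r$ is at most $M^2$. This gives (6). ∎

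Along the path of a given vehicle, the variables $w_n(T_{n-1}(b))$ are i.i.d. with mean $\bar w$. By (5), $Y_n(M)$ is a submartingale. In particular, $u_n(M)$ is nondecreasing in $n$ as well as in $M$.

### B. Multi-Intersection Delays

A *free vehicle* ignores queues and moves by $t\mapsto t+w_n(t)$. Let $Z_n$ be the gap between two free vehicles after $n$ lights, with $Z_0=z\ge0$. It is a nonnegative martingale with increments bounded by $\theta_+$. Its conditional variance is $V(Z_n)$, where
$$V(z)=E\big(w(z)-w(0)\big)^2.$$
Define
$$
\phi_\ell(z)=\sum_{n=0}^{\ell-1}E\phi(Z_n),\qquad 
V_\ell(z)=E(Z_\ell-z)^2=\sum_{n=0}^{\ell-1}EV(Z_n).
$$
Both functions are bounded, and $\phi_\ell$ vanishes beyond $\ell\theta_+$. The next lemma is the only place where Assumption 2 enters the proofs.

**Lemma 2.** *As $\ell\to\infty$,*
$$
\sup_{z\ge0}\Big|\frac1\ell\Big(\frac{\phi_\ell(z)}p+\frac{V_\ell(z)}{2\sigma^2}\Big)-1\Big|\to0 .
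$$

*Proof.* Let $\hat w_k$ be the Fourier coefficients of the $C$-periodic function $w$. Parseval's identity gives
$$
V(z)=2E\sum_{k\ne0}|\hat w_k|^2\big(1-\cos(2\pi kz/C)\big),\qquad E\sum_{k\neq0}|\hat w_k|^2=\sigma^2 .
$$
So $V$ is continuous. Each finite measure $E[|\hat w_k|^2;\,1/C\in\cdot\,]$ has a density, and the Riemann–Lebesgue lemma gives $V(z)\to2\sigma^2$ as $z\to\infty$. Also $V(z)>0$ for $z>0$, because $w$ has minimal period $C$ and $P(z\in C\mathbb Z)=0$.

The function $\chi=\phi/p+V/(2\sigma^2)$ is therefore bounded and continuous, with $\chi(0)=\chi(\infty)=1$. It suffices to show that the expected time spent by $Z_0,\ldots,Z_{\ell-1}$ in any compact set $\mathcal I\subset(0,\infty)$ is $o(\ell)$, uniformly in $z$.

The function $f(z)=\sqrt{1+z^2}$ is 1-Lipschitz and has $f''>0$. By Taylor's formula, the conditional drift of $f(Z_n)$ is at least $c_{\mathcal I}\mathbf 1\{Z_n\in\mathcal I\}$ for some $c_{\mathcal I}>0$. Hence
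$$
c_{\mathcal I}\sum_{n<\ell}P(Z_n\in\mathcal I)\le E|Z_\ell-z|\le\theta_+\sqrt\ell .\qquad∎
$$

**Lemma 3.** *Let $\Delta(b)$ be the total delay of vehicle $b$ when a deterministic profile $T$ on $[0,M]$, with $M<\theta_-$, crosses $\ell$ lights. Then $0\le\Delta\le K\ell$, and for $a\le b$,*
$$
E\Delta(b)=\ell\bar w+\int_0^b\phi_\ell\big(T(b)-T(a')\big)\,da'+O_\ell(M^2),
$$
$$
E\big(\Delta(b)-\Delta(a)\big)^2=V_\ell\big(T(b)-T(a)\big)+O_\ell(M).
$$

*Proof.* The bound on $\Delta$ follows from (5). Couple each vehicle with the free vehicle that starts at the same time. Suppose that after $n$ lights the actual vehicle is later by an amount in $[0,nM]$. The next light starts a RED phase between their arrivals with probability at most $nM/(2\theta_-)$. If it does not, the map $t\mapsto t+w(t)$ is nondecreasing and 1-Lipschitz between them. By Lemma 1, the new difference then lies in $[0,(n+1)M]$.

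Thus each vehicle stays within $\ell M$ of its free copy through all $\ell$ lights, with probability $1-O_\ell(M)$. This proves the second formula. For the first, apply (6) conditionally at each light and replace actual gaps by free gaps. Since $\phi$ is bounded and Lipschitz, each expected integrand changes by $O_\ell(M)$. ∎

### C. Potential Derivatives

For a small parameter $\kappa>0$, set
$$
v=\sigma^2\kappa,\qquad m=v/p,\qquad \lambda=\kappa m,\qquad\text{so that } v=\sigma\sqrt{p\lambda}.\tag{8}
$$
As motivation only, one may picture fragments of volume about $m$ at spacings of about $1/\kappa$.

Fix $A>0$ and let $M=Am$. Let $a_1<\cdots<a_J$ be a Poisson process of intensity $1/m$ on $(0,M)$, and set $a_{J+1}=M$. Give the first $J$ points independent exponential marks $\eta_k$ of rate $\kappa$. These variables are independent of the lights, and $E_*,P_*$ refer to them alone. For a profile $T$ on $[0,M]$, define the *scores* and the *potential* by
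$$
\xi_k=T(a_k)-\sum_{h<k}\eta_h,\qquad \Psi(T)=E_*\max_{1\le k\le J+1}\xi_k .
$$
The potential is 1-Lipschitz in the supremum norm.

Scores are almost surely distinct. Let $i$ be the index of the largest, called the *winner*. If $a_i<M$, let $j$ be the index of the largest score after $i$, and put $\zeta=T(a_j)-T(a_i)$.

**Lemma 4.** *If $T$ and $T+\Delta$ are profiles and $|\Delta|\le D$, then, with $i,j$ defined from $T$,*
$$
\Psi(T+\Delta)-\Psi(T)=E_*\Delta(a_i)+\frac\kappa2E_*\big[(\Delta(a_j)-\Delta(a_i))^2;\,a_i<M\big]+O(A\kappa^2D^3).
$$

*Proof.* Condition on the points. On the open convex cone $y_1<\cdots<y_{J+1}$, consider
$$F(y)=E_*\max_k\Big(y_k-\sum_{h<k}\eta_h\Big).$$
We have $\partial_kF=P_*(i=k)$. For $k\le J$, put
$$
\omega_k=\max_{l>k}\Big(y_l-y_k-\sum_{k<h<l}\eta_h\Big)>0 .
$$
Index $k$ wins exactly when it beats all earlier indices and $\eta_k>\omega_k$. The first condition involves only $y_1,\ldots,y_k$ and $\eta_1,\ldots,\eta_{k-1}$. Hence
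$$\partial_kF=P_*(\xi_k>\xi_h\text{ for all }h<k)\,E_*e^{-\kappa\omega_k}.$$
Differentiating in $y_l$ for $l>k$ gives
$$\partial_l\partial_kF=-\kappa P_*(i=k,\ j=l).$$
Symmetry and the identity $\sum_k\partial_kF=1$ determine the other second derivatives, initially as distributions. All are continuous, so $F$ is $C^2$. Its Hessian is the quadratic form
$$x\mapsto\kappa E_*\big[(x_j-x_i)^2;\ i\le J\big].$$

The pair $(i,j)$ is a function of the $J$ independent increments $y_{k+1}-y_k-\eta_k$. Along the segment from $(T(a_k))_k$ to $(T(a_k)+\Delta(a_k))_k$, each increment shifts by at most $2D$. The law of $(i,j)$ thus changes by at most $2J\kappa D$ in total variation. Taylor's formula has remainder $O(J\kappa^2D^3)$, and $E_*J=A$. ∎

The next identity expresses the first- and second-order terms through the same gap $\zeta$.

**Lemma 5.** *If $f$ is bounded, measurable and zero outside $[0,D]$, then*
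$$
\frac1mE_*\int_0^{a_i}f\big(T(a_i)-T(a)\big)\,da=E_*[f(\zeta);\,a_i<M]+O_{A,D}(\kappa\|f\|_\infty).
$$

*Proof.* The Mecke equation [16, Theorem 4.1] states that a Poisson process $\Pi$ with intensity measure $\mu$ satisfies
$$E\sum_{x\in\Pi}h(x,\Pi)=\int Eh(x,\Pi+\delta_x)\,\mu(dx)$$
for nonnegative measurable $h$. Applying it to the marked points, separately for the positive and negative parts of $f$, gives
$$
E_*[f(\zeta);\,a_i<M]=\frac1m\int_0^ME_*[f(\zeta^a);\,a\text{ wins}]\,da .
$$
On the right, a point $a$ with an independent mark $\eta$ has been inserted, and $\zeta^a$ is the resulting gap.

Fix $a$, keep the original indices, and let $k$ be the first index with $a_k>a$. The inserted point has score $\xi_k-(T(a_k)-T(a))$. Scores before it are unchanged, and scores after it decrease by $\eta$.

Consider the event that all marks exceed $D$ and all original scores differ pairwise by more than $D$. Given the points, every difference of two scores has density at most $\kappa$. The event therefore has probability $1-O_{A,D}(\kappa)$. We claim that on it,
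$$
f(T(a_i)-T(a))\mathbf 1\{a<a_i\}
=f(T(a_k)-T(a))\mathbf 1\{i=k\}
=f(\zeta^a)\mathbf 1\{a\text{ wins}\}.\tag{9}
$$

If $l>k$ and $T(a_l)-T(a)\le D$, then $\xi_l\le\xi_k+D-\eta_k<\xi_k$. This proves the first equality.

Suppose that $a$ wins and $\zeta^a\le D$. The same inequality shows that $k$ is the best index after $a$. Since $\xi_k$ is at least the score of $a$, it also exceeds all earlier scores, so $i=k$.

Conversely, suppose that $i=k$ and $T(a_k)-T(a)\le D$. The score of $a$ is at least $\xi_k-D$. This exceeds every earlier score and every lowered later score. Thus $a$ wins, with $\zeta^a=T(a_k)-T(a)$.

This proves (9). Integrating over $a$ and using $M/m=A$ completes the proof. ∎

### D. Potential Propagation

**Proposition 1.** *For all $A,\varepsilon>0$ there are $\ell$ and $\kappa_0>0$ with the following property. Let $\kappa<\kappa_0$, let $T$ be any profile on $[0,Am]$, and let $T'$ be its image under $\ell$ lights. Then*
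$$
\big|E\Psi(T')-\Psi(T)-\ell\bar w-\ell v\,P_*(a_i<M)\big|\le\varepsilon\ell v .
$$

*Proof.* Apply Lemma 4 with $\Delta=T'-T$ and average over the lights using Lemma 3. Then apply Lemma 5 with $f=\phi_\ell$. Since $M=O_A(\kappa)$, the result is
$$
E\Psi(T')-\Psi(T)=\ell\bar w+E_*\Big[m\phi_\ell(\zeta)+\frac\kappa2V_\ell(\zeta);\,a_i<M\Big]+O_{A,\ell}(\kappa^2).
$$
By (8),
$$m\phi_\ell+\frac\kappa2V_\ell=v\Big(\frac{\phi_\ell}p+\frac{V_\ell}{2\sigma^2}\Big).$$
By Lemma 2, we can choose $\ell$ so that this function is everywhere within $\varepsilon\ell v/2$ of $\ell v$. For small $\kappa$, the remainder is also at most $\varepsilon\ell v/2$. ∎

## IV. Long Artery Results

In this section $T_n$ is again the evolution of a burst.

### A. Moment Bounds

**Lemma 6.** *For all real $\beta$,*
$$\log Ee^{\beta(Y_n(M)-u_n(M))}\le K(1+M)^2n\beta^2 .$$
*In particular, $\operatorname{Var}Y_n(M)\le K(1+M)^2n$.*

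*Proof.* Let $\Gamma_k(T)$ be the expected departure time of vehicle $M$ from light $n$ when the profile leaving light $k$ is $T$. This functional is monotone, and $\Gamma_k(T+s)=\Gamma_k(T)+s$. By (5),
$$T_{k-1}\le T_k\le T_{k-1}+K(1+M)\quad\text{on }[0,M].$$
Thus the martingale $\Gamma_k(T_k)$ lies, given the first $k-1$ lights, in an interval of length $K(1+M)$. Apply Hoeffding's lemma to each increment. ∎

**Lemma 7.** *For $\alpha,\beta,\mu>0$ and every integer $L\ge1$,*
$$
Ee^{\beta Y_n(M)}\le e^{\alpha M/\mu}\Big(\sum_{x=1}^\infty e^{-\alpha(x-1)}Ee^{\beta Y_L(x\mu)}\Big)^{\lceil n/L\rceil}.\tag{10}
$$
*Consequently, for $0<\beta\le1$,*
$$
\log Ee^{\beta Y_n(M)}\le K(M/\beta+n\beta^2+1).\tag{11}
$$

*Proof.* Since $Y_n(M)$ is a submartingale, we may increase $n$ to $kL$, where $k=\lceil n/L\rceil$. By (2), $T_n(M)$ is a maximum over allocations $c_1+\cdots+c_k=M$ to $k$ blocks of $L$ lights. Increase each $c_h$ to $x_h\mu$, where $x_h=\lfloor c_h/\mu\rfloor+1$. Then $\sum_h(x_h-1)\le M/\mu$.

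For a fixed vector $(x_h)$, the centered passage time is a sum of independent variables distributed as $Y_L(x_h\mu)$. Bound the maximum of the exponentials by their sum. Bounding the indicator of the constraint by $\exp(\alpha M/\mu-\alpha\sum_h(x_h-1))$ then gives (10).

By (5), $Y_L(c)$ is at most $KLc$ plus a sum of $L$ bounded, centered, independent variables. With $L=\lceil\beta^{-2}\rceil$ and $\mu=\beta$, this gives $Ee^{\beta Y_L(x\mu)}\le e^{K(x+1)}$. Taking $\alpha=K+1$ in (10) proves (11). ∎

### B. Blocks of Intersections

For $t,x>0$, define
$$
L=\Big\lceil\frac t{\kappa v}\Big\rceil,\qquad U_\kappa(t,x)=\kappa\,u_L(xm),
$$
$$
G(t,x)=\min_{s>0}\Big(st+\frac x{s^2}\Big)=3\Big(\frac{xt^2}4\Big)^{1/3}.
$$

**Lemma 8.**

(a) *For all $t,x>0$, we have $\limsup_{\kappa\to0}U_\kappa(t,x)\le G(t,x)$.*

(b) *For every $\varepsilon>0$ there is $t>0$ such that, for all small $\kappa$, some $x$ satisfies*
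$$|x/t-1/2|\le\varepsilon,\qquad U_\kappa(t,x)\ge x+(1-\varepsilon)t.$$

*Proof.* We apply Proposition 1 conditionally to consecutive groups of $\ell$ lights. The fewer than $\ell$ lights left over contribute $O(\ell)$, which vanishes after multiplication by $\kappa$. Also $0\le\Psi(T_0)\le M$.

(a) Let $M=xm$. Use the potential with parameter $s\kappa$, for which $A=x/s$. The score of the last point gives
$$\Psi(T_L)\ge T_L(M)-\frac{x}{s^2\kappa}.$$
Proposition 1 therefore yields
$$
u_L(M)\le\frac{x}{s^2\kappa}+(1+\varepsilon)Lsv+O(\ell).
$$
Multiply by $\kappa$, let $\kappa\to0$ and then $\varepsilon\to0$, and minimize over $s$.

(b) Fix $\delta>0$. Use the potential with parameter $\kappa$ and $A=Bt$, where $t\ge1$ and $B$ will be a large integer multiple of $\delta$.

If the last point wins for $T_n$, then $T_n(M)-T_n(0)\ge\sum_{k\le J}\eta_k$. The variable $\kappa\sum_{k\le J}\eta_k$ has mean $A$ and variance $2A$. For $n\le L$ and small $\kappa$, the Chebyshev and Markov inequalities and part (a) give
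$$
EP_*(a_i=M)\le\frac8A+\frac{2U_\kappa(t,A)}A\le\frac8B+4B^{-2/3}.
$$
Choose $B=B(\delta)$ so that this is at most $\delta$. Proposition 1 then gives, for small $\kappa$,
$$
\kappa\big(E\Psi(T_L)-L\bar w\big)\ge(1-3\delta)t.\tag{12}
$$

Set $b_h=h\delta tm$ for $0\le h\le B/\delta$. Let $\Sigma_h$ be the sum of the marks at points below $b_h$. Every point in $[b_{h-1},b_h]$ has score at most $T_L(b_h)-\Sigma_{h-1}$.

The variable $\kappa(Y_L(b_h)-\Sigma_{h-1})$ has mean $U_\kappa(t,h\delta t)-(h-1)\delta t$. By Lemma 6, its variance is at most $K_\delta t$ for small $\kappa$. The left side of (12) is therefore at most
$$
\max_{1\le h\le B/\delta}\big[U_\kappa(t,h\delta t)-h\delta t\big]+\delta t+K_\delta\sqrt t .
$$
Choose $t$ so that the last term is at most $\delta t$. Then some $x=h\delta t$ satisfies $U_\kappa(t,x)-x\ge(1-5\delta)t$.

There are finitely many values of $h$. So part (a) shows that $y=x/t$ satisfies $G(1,y)-y\ge1-6\delta$ for small $\kappa$. The function $G(1,y)-y$ is strictly concave, with maximum $1$ at $y=1/2$. Taking $\delta$ small enough proves (b). ∎

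We now extend the upper bound from one block to all lengths and volumes.

**Proposition 2.** *For every $\varepsilon>0$ there are $\alpha\in(0,1]$ and $K_\varepsilon$ such that, for all small $\kappa$ and all $n,M$,*
$$
E\exp\Big(\alpha\kappa\Big[Y_n(M)-\frac M\lambda-(1+\varepsilon)nv\Big]\Big)\le K_\varepsilon .
$$

*Proof.* Let $t\ge1$ and $\Lambda(x)=\log Ee^{\alpha\kappa Y_L(xm)}$. For a constant $s\ge1$, Jensen's inequality and (11) with $\beta=s\kappa$ give
$$
\Lambda(x)\le\frac{\alpha K}s\Big(\frac{\sigma^2x}{ps}+Ls^2\kappa^2+1\Big).
$$
Fix $s$ large. Then $\Lambda(x)\le\alpha x/2+K_1\alpha t$, with $K_1$ independent of $\alpha$ and $t$. Hence $\Lambda(x)\le3\alpha x/4$ for $x\ge4K_1t$.

For the finitely many positive integers $x<4K_1t$, use Lemma 6, Lemma 8(a) and $G(t,x)\le x+t$. For small $\kappa$ they give
$$\Lambda(x)\le\alpha(x+t+1)+K_2\alpha^2t,$$
where $K_2$ is also independent of $\alpha$ and $t$. Therefore
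$$
\sum_{x\ge1}e^{\Lambda(x)-\alpha(x-1)}\le e^\alpha\Big(4K_1t\,e^{\alpha(t+1)+K_2\alpha^2t}+\frac4\alpha\Big).
$$
Choose $\alpha\le\min\{1,\varepsilon/(2K_2)\}$. Then choose $t$ so large that the right side is at most $e^{(1+\varepsilon)\alpha t}$. Apply (10) with $\beta=\alpha\kappa$ and $\mu=m$. The claim follows from $1/m=\kappa/\lambda$ and $t\lceil n/L\rceil\le n\kappa v+t$. ∎

### C. Dispersion of a Burst

*Proof of Theorem 1.* Choose $\kappa$ so that $\lambda v=2M/N$, that is, $\kappa^3=2pM/(\sigma^4N)$. The hypotheses say that $\kappa\to0$ and $N\kappa^2\to\infty$. Moreover,
$$
\frac M\lambda+Nv=\frac32Nv=3\big(p\sigma^2MN^2/4\big)^{1/3}.
$$
Proposition 2 gives
$$
E\big(Y_N(M)-(3/2+\varepsilon)Nv\big)^+\le\frac{K_\varepsilon}{\alpha\kappa}=o(Nv).\tag{13}
$$

For the lower bound, take $t,x$ from Lemma 8(b), and let
$$k=\Big\lfloor\frac N{(1+2\varepsilon)L}\Big\rfloor .$$
Then $k\to\infty$, $kL\le N$, and $kxm\le N\kappa vm/2=M$. By (3) and monotonicity,
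$$
u_N(M)\ge\frac{kU_\kappa(t,x)}\kappa\ge(1-o(1))\,\frac{3/2-2\varepsilon}{1+2\varepsilon}\,Nv.\tag{14}
$$

Since $\varepsilon$ is arbitrary and $|y|=2y^+-y$, (13) and (14) imply $Y_N(M)/(Nv)\to3/2$ in $L^1$. The head is negligible, because $E|Y_N(0)|=O(\sqrt N)=o(Nv)$.

For fixed $M$, Lemma 6 shows that $Y_N(M)$ and $Y_N(0)$ deviate from their means by more than $N^{3/5}$ with summable probabilities. The Borel–Cantelli lemma gives almost sure convergence. ∎

### D. Waiting Time Under Steady Demand

*Proof of Theorem 2.* First take constant demand $\lambda<\theta_-/(\theta_-+\theta_+)$, and write $X_N^\lambda$ for (4). The supremum is finite and attained.

In the formula for $X^\lambda_{N+N'}$, choose $s_{N+1},\ldots,s_{N+N'}$ optimally for the last $N'$ lights alone. The time $s_{N+1}$ is independent of the first $N$ lights. Optimizing the earlier times gives
$$EX^\lambda_{N+N'}\ge EX_N^\lambda+EX_{N'}^\lambda .$$
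Thus $q(\lambda)=\lim_NEX_N^\lambda/N$ exists in $[0,\infty]$. It is convex in $\lambda$ by (4). Set $\gamma(\lambda)=q(\lambda)/\lambda$.

The vehicle entering at time $0$ has total wait
$$
W_N=\sup_{M\ge0}R_{0,N}(-M/\lambda,M).\tag{15}
$$
By stationarity, $EX_N^\lambda=\lambda\int_0^\infty P(W_N>s)\,ds=\lambda EW_N$.

Let $\kappa$ correspond to $\lambda$ through (8). With $t,x$ from Lemma 8(b), take $N=kL$ and $M=kxm$ in (15). By (3),
$$
EW_N-N\bar w\ge\frac k\kappa\big(U_\kappa(t,x)-x\big)\ge\frac{k(1-\varepsilon)t}\kappa .
$$
Letting $k\to\infty$ shows that $\gamma(\lambda)-\bar w\ge(1-\varepsilon-o(1))v$ as $\lambda\to0$.

For the upper bound, monotonicity gives
$$W_N\le\sup_{h=0,1,\ldots}R_{0,N}(-h/\lambda,h+1).$$
The $h$th term is distributed as $T_N(h+1)-h/\lambda$. Let $\kappa',v'$ correspond to $\lambda'=(1+\varepsilon)\lambda$. For small $\lambda$, Proposition 2 gives
$$
Ee^{\alpha\kappa'[W_N-N\bar w-(1+\varepsilon)Nv']}\le K_\varepsilon\sum_{h\ge0}e^{\alpha\kappa'[(h+1)/\lambda'-h/\lambda]} .
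$$
The right side is finite and independent of $N$. By Jensen's inequality,
$$\gamma(\lambda)-\bar w\le(1+\varepsilon)v'=(1+\varepsilon)^{3/2}v.$$
This proves the expansion of $\gamma$. It also shows that $q$ is finite, and hence continuous, on some interval $(0,\lambda_0)$.

Finally, take any steady demand of rate $\lambda<\lambda_0$. Conditioning on the lights in (4) and using Jensen's inequality gives $EX_N\ge EX_N^\lambda$. For $\lambda'\in(\lambda,\lambda_0)$,
$$X_N\le X_N^{\lambda'}+\sup_{s\le0}\big[I(s,0)-\lambda'|s|\big].$$
Take expectations, divide by $N$, and let $N\to\infty$ and then $\lambda'\downarrow\lambda$. ∎

### E. Lights With a Common Cycle

*Proof of Theorem 3.* Under constant demand with $\lambda C<\theta_-$, the steady state is $C$-periodic. Each light receives and discharges the volume $\lambda C$ per cycle. Its queue must therefore empty during each GREEN phase, and it stays empty until RED because the arrival rate is at most $1$.

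Formula (7) thus holds at every light, with $0\le Q\le\lambda C$. The arrival time of a given vehicle is independent of the light it is approaching, so
$$
N\bar w\le EW_N\le N(\bar w+\lambda C).
$$
Together with $EX_N=\lambda EW_N$, this proves the first claim. By (15),
$$u_N(M)\le M/\lambda+N\lambda C.$$
Taking $\lambda=\sqrt{M/(CN)}$ proves the second. ∎

## V. Conclusion and Future Work

For a fluid point-queue artery with independent lights whose cycle lengths have a density, we have found the first-order duration of a flow burst and the light-traffic waiting time per intersection. Dispersion and excess wait both depend on the lights only through the product $p\sigma^2$. A common cycle lowers the order of both, even without a choice of offsets.

The results treat traffic as infinitely divisible and do not cover discrete vehicles. Natural next steps are to (a) determine the effect of a positive vehicle size, (b) include the queue-dependent transit delays of [1] and the blocking of [2], and (c) decide whether the position of the tail has the Tracy–Widom correction of order $N^{4/9}$ found in [10], after removing fluctuations due to the random timings.
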